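# The Price of Not Knowing the Expert in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can ask a human for new actions must decide where to ask before it knows what the human tends to produce. We determine how much human effort this ignorance costs. We consider episodic problems with $S$ states, horizon $\tau$ and known outcome structure. New actions are drawn independently, their outcome distributions are observed, and states of the same type share one unknown distribution over actions. The benchmark is the best adaptive planner that knows these distributions and makes $B$ requests.

For one type, any fixed accuracy and any sufficiently large fixed horizon, we show that matching this planner takes $B(\log SB)^{\Theta(\tau)}$ requests in the worst case. The lower bound holds for every state selector, however adaptive. For one type and arbitrary horizons, $O(B^2\log S)$ requests suffice at fixed accuracy, and the exponent 2 cannot be reduced. The upper bounds grow at most linearly with the number of types and do not depend on the number of possible actions or outcomes. They bound human effort only: our selectors are not computationally efficient.

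## 1 Introduction

Suppose a tutoring system has millions of states and a teacher has time to write a few hundred hints. A designer who knew the teacher well could spend that time sensibly. She would know which kinds of hints are likely, which are rare but valuable, and which are useful only in combination. An automated system has to learn these things from the same teacher whose time it is trying to save.

Mandel et al. (2017) introduced this problem of selecting the states at which to request actions. They proposed the Expected Local Improvement (ELI) heuristic and proved that, under certain assumptions, it eventually uncovers near-optimal actions. Their stated goal of selecting states optimally under uncertainty raises a quantitative question. If a planner that knows the expert reaches some value with $B$ requests, how many requests are needed without that knowledge?

Making $B$ requests at every state always works, and this is essentially optimal if the expert behaves in unrelated ways at different states. We therefore study the case where experience transfers, because the expert behaves alike at states of the same type. By analogy with other learning problems, one might then expect an overhead polynomial in the horizon and in $\log S$.

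In this paper we show that this expectation is false, and we find the correct form of the overhead. For one type and fixed accuracy $\epsilon\in(0,1)$:

- **Fixed horizon.** For every sufficiently large $\tau$, no selector can always match the planner using $B(\ln SB)^{\tau/50}$ requests (Theorem 3). There is a selector that does so using $O(B(\ln SB)^{3\tau})$ requests (Theorem 1).
- **Arbitrary horizon.** $O(B^2\ln S)$ requests always suffice (Theorem 2). For every $\eta>0$, $B^{2-\eta}$ requests can fail, even when $\ln S\le B^\eta$ (Theorem 4).

The lower bounds are our main results. They identify what knowledge of the expert provides: the ability to prepare for a rare action before it appears. A selector that prepares afterwards obtains actions that do not fit together, and the cost of repairing them multiplies along the episode.

## 2 Problem Setup

We use the relative outcomes framework of Mandel et al. (2017). There is a finite state space $\mathcal S$ of size $S\ge2$, a start state $s_0$, and a finite outcome set $\mathcal O$. Outcome $o$ at state $s$ gives a known reward $R(s,o)\ge0$ and a known next state $T(s,o)$. The total reward over any $\tau$ steps is at most 1.

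We identify an action $x$ with its distribution over outcomes. Each state has a known, finite, nonempty set of initial actions. For $u:\mathcal S\to[0,1]$, let

$$Q(s,x,u)=\sum_o x(o)\,[R(s,o)+u(T(s,o))].$$

Given the available actions, set $V_{\tau+1}=0$ and $V_h(s)=\max_{x\text{ at }s}Q(s,x,V_{h+1})$. The *value* of the available actions is $V_1(s_0)$.

Each state has a known type $\kappa(s)\in[K]$, and every type occurs. An *expert* $p$ consists of distributions $p_1,\dots,p_K$ on a known finite action set $\mathcal X$, which may be arbitrarily large. Write $p_s=p_{\kappa(s)}$. A *request* at $s$ reveals an independent draw from $p_s$ and adds that action at $s$ only.

A *planner* chooses its requests adaptively and knows $p$. Let $\mathrm{OPT}_B(p)$ be the largest expected value that a planner attains with $B$ requests. A *selector* also chooses adaptively, possibly at random, but does not know $p$. It *$\epsilon$-matches* budget $B$ if its expected value is at least $\mathrm{OPT}_B(p)-\epsilon$ for every $p$. The selector is given $B$ and $\epsilon$. We count requests and leave learning within the available actions to the underlying reinforcement learning algorithm.

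Three observations set the scale.

- Making $B$ requests at every state loses nothing, since the planner could be run on the answers. This costs $SB$.
- For small constant $\epsilon$, $\Omega(KB)$ requests are necessary. Let the start state offer a choice among $K$ states of different types. One hidden type returns a rewarding action with probability $1/B$, and all other answers are the same useless action. The planner attains at least $1-1/e$. Averaged over the hidden type, $N$ requests find a rewarding action with probability at most $N/(KB)$.
- ELI, run with exact values, can need $\Omega(S)$ requests when $K=B=1$. Let the start state offer a choice among states $j$ at which only outcome $j$ is rewarded, and where the initial actions earn nothing. Let the expert always produce outcome $j^*$. ELI's scores do not depend on $j^*$ until it selects that state.

## 3 Related work

**Growing Action Sets** Halpern, Rong, and Saxena (2010) characterize when an agent that discovers actions can learn near-optimal behavior. Chandak et al. (2020) study action sets that change over time. Zhang et al. (2026) allocate collaborator queries across states to supplement offline data. None of these compares a selector with the best planner for a given budget of new actions.

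**Stochastic Probing** Work on adaptivity gaps compares adaptive and nonadaptive sampling from known distributions, for submodular, subadditive and related objectives (Gupta, Nagarajan, and Singla 2017; Li, Liu, and Zhang 2025). The value of an MDP is not subadditive in its actions. In our comparison both sides may adapt, and they differ in what they know.

**Planning from Samples** Sparse sampling (Kearns, Mansour, and Ng 2002) and methods for exogenous contexts (Pla et al. 2026) give guarantees that do not depend on the number of possible random inputs. State selection is a decision problem with $B$ stages, and sparse sampling with reused samples leads to bounds polynomial in $B$. We are not aware of an earlier nearly linear bound for this problem, or of an earlier lower bound of the kinds proved here.

**Techniques We Borrow** Lemma 1 uses a union bound in the style of sample compression (Littlestone and Warmuth 1986). Theorem 2 averages mutual information over sample sizes, as in correlation rounding (Raghavendra and Tan 2012). Our hard environments use the expert as the hash function of a Merkle tree (Merkle 1987), with an ordering argument familiar from proofs of sequential work (Mahmoody, Moran, and Vadhan 2013). The use of Ramsey's theorem in Lemma 3 is inspired by the lower bound for privately learning thresholds (Alon et al. 2019).

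## 4 Certified Target Sweep (CTS)

The planner's values may depend on lucky answers and on long chains of adaptive choices. We first show that each step of its Bellman recursion can be reproduced by a few fixed lists of requests. We then show that such lists can be recognized from samples. Fix $\epsilon\in(0,1)$ and let

$$\Lambda=\lceil5\tau/\epsilon\rceil,\qquad L=\ln\big(SB(\Lambda+1)\big),\qquad C=80B\Lambda,\qquad J=\lceil48L^2\rceil.$$

A *level* is an element of $\Gamma=\{0,1/\Lambda,\dots,1\}$, and a *target* is a function $\mathcal S\to\Gamma$. An *order* is a nonempty set of items $(s,\nu,n)$ with distinct states $s$, levels $\nu$, and positive integer counts $n$ that sum to at most $C$. To *fill* an order, we make $n$ requests at $s$ for each item. A target $u$ *serves* an item if one of its answers $x$ has $Q(s,x,u)\ge\nu$.

Fix a nonempty set $\mathcal R$ of targets. The *yield* of an order is the expected fraction of its items served by the best single $u\in\mathcal R$, chosen after filling. An order is *$\alpha$-reliable* if all its nonempty subsets have yield at least $\alpha$.

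### Reproducing the planner's values

Fix an optimal planner, which we may take to be deterministic and to make exactly $B$ requests. We generate its answers from independent vectors $x_1,\dots,x_B\sim p_1\times\dots\times p_K$. Request $t$ is made at a state $s_t$ determined by $x_{<t}$, and its answer is $x_t(\kappa(s_t))$.

A *claim* is a set of pairs $(s,\nu)$ with distinct states. It is *witnessed* if there is one $u\in\mathcal R$ such that, for each pair, the planner received an action $x$ at $s$ with $Q(s,x,u)\ge\nu$.

**Lemma 1. *(Reproduction)*** *With probability at least $1-2/\Lambda$, every witnessed claim of size $k\ge1$ contains at least $k/(16L)$ pairs that, with suitable counts, form an order of yield at least $1/2$.*

**Proof.** First suppose $k\le16L$, so that one pair suffices. The sets

$$X(s,\nu)=\{x:Q(s,x,u)\ge\nu\text{ for some }u\in\mathcal R\}$$

are nested in $\nu$. Hence, with probability at least $1-1/\Lambda$, no answer at a state $s$ lies in such a set of $p_s$-probability below $1/(B\Lambda)$. Every witnessed pair with count $B\Lambda$ then has yield at least $1-1/e$.

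Now fix $16L<k\le B$ and put $m=\lceil k/(16L)\rceil\le k/(8L)$. Let $\mathcal E$ be the event that some witnessed claim of size $k$ violates the conclusion. It suffices to show that $\Pr(\mathcal E)<1/(B\Lambda)$. Suppose otherwise, so that $\Pr(\mathcal E)\ge e^{-L}$.

Below, $P$ and $E$ are conditional on $\mathcal E$. Choose a violating claim and its witnesses by a fixed rule, and list its pairs in uniformly random order. Write $(\sigma_j,\nu_j)$ for the $j$th pair, $a_j$ for its witnessing action, and $t_j$ for the time of that action. Let $Y=(\sigma_j,\nu_j)_{j\le m}$.

*Step 1: the other pairs say little about a given action.* Fix $i\le m$. The *context* $c$ consists of the pairs of $Y$ other than the $i$th, together with $a_1,\dots,a_{i-1}$. Let $\lambda_c(s)$ be the expected number of requests at $s$ given $c$, so $\sum_s\lambda_c(s)=B$. Define

$$G_c=\{(s,x):P(\sigma_i=s,\ a_i=x\mid c)>(8/k)\,\lambda_c(s)\,p_s(x)\},$$

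with $G_c=\emptyset$ for contexts of probability zero. We show that $\gamma=P((\sigma_i,a_i)\in G_c)$ is at most $1/4$.

A *pattern* is a possible value of $(t_j,\sigma_j,\nu_j)_{j\le m,\,j\ne i}$. There are at most $e^{(m-1)L}$ patterns. A fixed pattern and the vectors $x_t$ at its times determine a context $c$. Summing over the times outside the pattern, let

$$N=\sum_t\mathbf 1\{(s_t,x_t(\kappa(s_t)))\in G_c\},\qquad A=\sum_t p_{s_t}\{x:(s_t,x)\in G_c\}.$$

Under the unconditional law, fix the vectors at the pattern's times and expose the rest in order. Since $1+(e-1)\rho\le e^{2\rho}$ for $\rho\ge0$, the expectation of $e^{N-2A}$ is at most 1. Summing over patterns, conditioning on $\mathcal E$, and applying Jensen's inequality gives

$$E[N-2A]\le mL$$

for the pattern that actually occurs.

The positions $i,m+1,\dots,k$ are exchangeable given $c$, and their times are distinct and lie outside the pattern. Thus $E[N]\ge(k-m+1)\gamma\ge7k\gamma/8$. The definition of $G_c$ gives $E[A]\le k\gamma/8$. Therefore $5k\gamma/8\le mL\le k/8$, and $\gamma\le1/4$.

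*Step 2: choosing counts.* Let $\mu_i$ be the law of $a_i$ given $(Y,a_{<i})$. Whenever $(\sigma_i,x)\notin G_c$, we have

$$\mu_i(x)\le\phi_i\,p_{\sigma_i}(x),\qquad\text{where}\quad\phi_i=\frac{8\lambda_c(\sigma_i)}{k\,P(\sigma_i,\nu_i\mid c)}.$$

Summing over states and levels gives $E[\phi_i]\le8B(\Lambda+1)/k$. Set $n_i=\lceil8E[\phi_i\mid Y]\rceil$. Then

$$E\sum_{i\le m}n_i\le m+64mB(\Lambda+1)/k\le10B\Lambda,$$

so $P(\sum_in_i>C)\le1/8$.

*Step 3: coupling with fresh answers.* Given $Y$, draw $n_i$ fresh answers at each $\sigma_i$. We generate $a_1',\dots,a_m'$ in turn with the conditional laws $\mu_i$, evaluated at $a'_{<i}$. Let $\mu_i'$ be the restriction of $\mu_i$ to $\{x:(\sigma_i,x)\notin G_c\}$, and let $b$ be its mass.

With probability $1-b$, draw $a_i'$ from the normalized remainder $\mu_i-\mu_i'$. Otherwise, accept each fresh answer $x$ with probability $\mu_i'(x)/(\phi_ip_{\sigma_i}(x))$ and take the first one accepted. If none is accepted, draw from $\mu_i'/b$. The result has law $\mu_i$. It fails to be one of the fresh answers with probability at most

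$$1-b+b(1-b/\phi_i)^{n_i}\le1-b+\phi_i/n_i.$$

This bound has expectation at most $1/4+1/8$.

The sequence $(Y,a'_1,\dots,a'_m)$ has the same law as $(Y,a_1,\dots,a_m)$. So one $u\in\mathcal R$ satisfies $Q(\sigma_i,a_i',u)\ge\nu_i$ for all $i\le m$, and the yield averaged over $Y$ is at least $5/8$. By Step 2, some possible $Y$ has both $\sum_in_i\le C$ and yield at least $1/2$. This contradicts the choice of the claim. ∎

**Lemma 2. *(Partition)*** *On the event of Lemma 1, every witnessed claim can be partitioned into at most $J$ parts that, with suitable counts, are $1/4$-reliable orders.*

**Proof.** Take an order from Lemma 1 and fix a rule for choosing its best target. At least a third of its items are served with probability at least $1/4$, and these items form a $1/4$-reliable order. Remove them and repeat on the remaining claim, which is still witnessed. Each step removes at least a $1/(48L)$ fraction of the pairs. After $J$ steps at most $Be^{-L}<1$ pairs remain. ∎

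### Certifying targets from samples

Let $M=\lceil128(L+\ln(320\Lambda^2))\rceil$, $F=\lceil8L\rceil$ and $D=1+JF$. If $D^\tau>S$, CTS makes $B$ requests at every state. Otherwise it has three phases.

**Calibrate** For each $h\le\tau$, collect a separate pool of $M$ rows, each containing $C$ answers of every type. A row simulates one filling of any order, by assigning disjoint answers of the right type to its items in a fixed way.

**Certify** Set $\mathcal R_{\tau+1}=\{0\}$ and work backwards. At step $h$, yields refer to $\mathcal R_{h+1}$ and are estimated by averaging over the rows of pool $h$. An order *passes* if all its nonempty subsets have estimated yield at least $3/16$.

A *plan* for a target $v$ consists of some $u\in\mathcal R_{h+1}$ and at most $J$ passing orders, with at most $B$ items in total. Every state $s$ must either have an initial action $x$ with $Q(s,x,u)\ge v(s)$, or appear in one of the orders with level $v(s)$. Let $\mathcal R_h$ be the set of targets that have a plan. It contains $0$.

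**Sweep** Let $\mathcal L_1=\{v^*\}$, where $v^*\in\mathcal R_1$ maximizes $v^*(s_0)$. For $h=1,\dots,\tau$ and each $v\in\mathcal L_h$, take a plan for $v$ and put its target $u$ in $\mathcal L_{h+1}$. Fill each of its orders $F$ times. After each filling, add to $\mathcal L_{h+1}$ a target from $\mathcal R_{h+1}$ that serves the most items of that order not yet served.

**Theorem 1. *(Nearly linear effort)*** *For an absolute constant $c$, CTS $\epsilon$-matches budget $B$ using at most*

$$\frac B\epsilon\left(cK\tau^2L+(cL)^{3\tau}\right)$$

*requests.*

**Proof.** If $D^\tau>S$, CTS loses nothing and uses $SB\le D^\tau B$ requests. Otherwise calibration uses $\tau KMC$ requests. Since $|\mathcal L_h|\le D^{h-1}$, the sweep uses at most $\sum_hD^{h-1}JFC\le CD^\tau$. As $M=O(L)$ and $D=O(L^3)$, the count follows.

*The estimates are accurate.* Pool $h$ is independent of $\mathcal R_{h+1}$. For an order with $m$ items, the estimated yield depends on $Mm$ independent groups of answers, each of which affects it by at most $1/(Mm)$. By McDiarmid's inequality, its error exceeds $1/16$ with probability at most $2e^{-Mm/128}$. There are at most $(80\Lambda e^L)^m$ such orders. Hence all estimates at all steps are accurate to $1/16$, except with probability at most

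$$\tau\sum_{m\ge1}2(4\Lambda)^{-m}\le\tau/\Lambda.$$

Fix pools with accurate estimates. Every $1/4$-reliable order then passes, and every passing order is $1/8$-reliable.

*The certified value is high.* Consider an independent run of the planner. Put $v_{\tau+1}=0$, and let $v_h(s)$ be $\max_xQ(s,x,v_{h+1})$ over its actions at $s$, rounded down to $\Gamma$. Then $v_1(s_0)$ is within $\tau/\Lambda$ of the planner's value.

With probability at least $1-2\tau/\Lambda$, Lemma 2 applies to every $\mathcal R_{h+1}$. In that case $v_h\in\mathcal R_h$ by backward induction. Indeed, the pairs $(s,v_h(s))$ not attained by an initial action form a claim witnessed by $v_{h+1}$, and its partition gives a plan. Therefore $v^*(s_0)\ge\mathrm{OPT}_B(p)-3\tau/\Lambda$.

*The certified value is attained.* Each filling serves, in expectation, at least $1/8$ of the remaining items of its order. The sweep handles at most $D^\tau B\le SB$ items. So all are served, except with probability at most $SBe^{-F/8}\le1/\Lambda$. When all are served, monotonicity of $Q$ and backward induction give $V_h\ge v$ for every $v\in\mathcal L_h$.

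The total expected loss is at most $(4\tau+1)/\Lambda\le\epsilon$. ∎

### Removing the dependence on the horizon

For long horizons it is cheaper to imitate the planner's entire sequence of requests.

**Theorem 2. *(Quadratic effort)*** *For every horizon, some selector $\epsilon$-matches budget $B$ using at most $K\big(B+\lceil B^2\ln S/(2\epsilon^2)\rceil\big)$ requests.*

**Proof.** There are finitely many deterministic selectors with this budget, and their losses are continuous in $p$. By the minimax theorem, it suffices to achieve average loss at most $\epsilon$ for each finitely supported prior on $p$.

Put $M=\lceil B^2\ln S/(2\epsilon^2)\rceil$. Define a law $P$ as follows. Draw $p$ from the prior, draw independent vectors $z_1,\dots,z_M,x_1,\dots,x_B$ from $p_1\times\dots\times p_K$, and let $s_t$ be the optimal planner's request given $p$ and $x_{<t}$.

For $0\le m<M$, consider the selector that first observes $z_{\le m}$ and then draws each $s_t$ from $P(s_t\mid z_{\le m},x_{<t},s_{<t})$, choosing arbitrarily where this is undefined. It observes all of $x_t$ by making one request at $s_t$ and one at each other type. The extra actions can only help.

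Let $P_m$ be this selector's law of $(z_{\le m},s_{\le B},x_{\le B})$. It differs from $P$ only in using the factor $P(x_t\mid z_{\le m},x_{<t})$ in place of $P(x_t\mid z_{\le m},x_{<t},s_{\le t})$. On these variables, therefore,

$$\mathrm{KL}(P\,\|\,P_m)=\sum_tI(x_t;s_{\le t}\mid z_{\le m},x_{<t})=\sum_tI(z_{m+1};s_{\le t}\mid z_{\le m},x_{<t}).$$

The second equality exchanges $x_t$ with $z_{m+1}$. By the chain rule, the sum over $m$ is at most $\sum_tH(s_{\le t})\le B^2\ln S$. Some $m$ thus has divergence at most $2\epsilon^2$. By Pinsker's inequality, its loss is at most $\epsilon$. ∎

## 5 Hard Environments

We now show that both the exponent of order $\tau$ in Theorem 1 and the exponent 2 in Theorem 2 are necessary.

Our expert usually returns a random symbol, and occasionally returns symbols from a secret list. States are described by symbols. A state that mentions a symbol can almost never be requested before that symbol has been seen, so a selector cannot satisfy a cycle of such dependencies. The planner can, because it knows the list and prepares for every entry in advance. We need a system of cycles that the planner can satisfy using short state descriptions, and that cannot be broken by discarding a small part of it.

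### Dependency schemes

A *scheme* of depth $\ell$ and width $w$ is a finite directed graph. It has *heavy* vertices $1,\dots,n$, and *light* vertices that are vectors $I\in\{0,\dots,\ell\}^{[n]\times[w]}$. Its edges are:

1. an acyclic set of edges $I\to I'$ between light vertices, each with $\sum_{e,q}(I_{e,q}-I'_{e,q})^+\le1$;
2. an edge $I\to e$ whenever $I_{e',q}=0$ for all $e'\ge e$ and all $q$;
3. an edge $e\to I$ with *tag* $q$ whenever $I_{e,q}=\ell$.

Heavy vertices will correspond to rare answers. The entry $I_{e,q}$ counts how many digits of a position in the secret list vertex $I$ must anticipate.

A scheme has *gap* $\delta$ if there is a distribution $\mu$ on its vertices with the following property. However we choose one tag for each heavy vertex and delete its outgoing edges with other tags, every vertex set that induces an acyclic graph has $\mu$-measure at most $1-\delta$.

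For example, the *chain scheme* has $n=1$. Its light vertices are the vectors with at most one nonzero entry, and its edges of the first kind decrease that entry by one. Every tag leaves a cycle, so the uniform distribution gives gap $1/(w\ell+2)$.

Every cycle in a scheme has length at least $\ell$, which suggests that the gap must vanish as $\ell$ grows. The next lemma shows that it need not. We use Ramsey's theorem: for any $j$, $N$ and number of colors, if $n$ is large enough, then every coloring of the $j$-subsets of $[n]$ is constant on the $j$-subsets of some $N$-set.

**Lemma 3. *(Constant gap)*** *For every $\ell\ge1$ there is a scheme of depth $\ell$, width 1 and gap $2/5$.*

**Proof.** Let $m_d=(10\ell)^{\ell-d}$ for $0\le d\le\ell$. Put $k=m_1+\dots+m_\ell$ and $m=m_0+k$, and take $n$ sufficiently large in terms of $\ell$.

The light vertices are the vectors in $\{0,\dots,\ell\}^n$ with exactly $m_d$ entries equal to $d$ for each $d\ge1$. Each has one entry equal to $\ell$, whose position we call its *peak*. Put an edge $I\to I'$ when $I'$ is obtained by swapping the entries at positions $e'<e$ with $I_e=I_{e'}+1$. Such an edge lowers just one entry, by one. It also decreases $\sum_e eI_e$, so these edges are acyclic.

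By the minimax theorem, it suffices to show that every random acyclic vertex set $A$ omits some vertex with probability at least $2/5$. Let $\delta'$ be the largest omission probability.

Give each realization of $A$ a topological order. Let $f(I)$ be the largest heavy vertex of $A$ that precedes $I$, with $f(I)=0$ if there is none or if $I\notin A$. The edges imply two facts.

- (a) If $I\to I'$ and both are in $A$, then $f(I)\le f(I')$.
- (b) If $I$ and its peak are both in $A$, then $\min\operatorname{supp}I\le f(I)\le\max\operatorname{supp}I$.

*Step 1: placing $f(I)$ near the support.* Call a $(k+2)$-subset $X\subseteq[n]$ *marked* if it has consecutive elements $u<v$ such that some light vertex $I$ with support $X\setminus\{u,v\}$ satisfies

$$\Pr(u\le f(I)<v)>\frac1{10k}.$$

Color a marked set by the rank of $u$ in $X$ and the sequence of nonzero entries of $I$, making one choice if there are several. Give all unmarked sets one further color. The number of colors does not depend on $n$.

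No set of size $11k+1$ is monochromatic in a marked color. In such a set we could place the support of $I$ at the two ends, leaving $10k+1$ elements in the gap specified by the color. These would give $10k$ disjoint intervals, each containing $f(I)$ with probability above $1/(10k)$.

Ramsey's theorem therefore gives $3m$ elements

$$u_1<x_1<v_1<u_2<x_2<v_2<\dots<u_m<x_m<v_m$$

all of whose $(k+2)$-subsets are unmarked. Let $\mathcal V$ be the set of light vertices supported in $\{x_1,\dots,x_m\}$. Say that $I\in\mathcal V$ is *tied to $i$* if $I_{x_i}>0$ and $u_i\le f(I)<v_i$. A tied vertex belongs to $A$.

For consecutive support points $x_i<x_j$, the interval $[v_i,u_j)$ contains $f(I)$ with probability at most $1/(10k)$. Together with (b), this shows that each $I\in\mathcal V$ is tied with probability at least $1-2\delta'-1/10$.

*Step 2: few vertices are tied.* Fix a realization of $A$ and a value $d\ge1$. There are $|\mathcal V|m_d$ pairs $(I,i)$ with $I\in\mathcal V$ and $I_{x_i}=d$. Group them by the vector obtained on decreasing $I_{x_i}$ by one. Each group has exactly $m_{d-1}+1$ members.

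If $(I,i)$ and $(I',i')$ are in the same group and $i>i'$, then $I\to I'$ is an edge. If $I$ were tied to $i$ and $I'$ to $i'$, we would have $f(I)>f(I')$, contradicting (a). So each group has at most one tied pair. The fraction of $\mathcal V$ that is tied is thus at most

$$\sum_{d=1}^\ell\frac{m_d}{m_{d-1}+1}\le\frac1{10}.$$

Comparing the two steps gives $\delta'\ge2/5$. ∎

### From schemes to environments

Fix a scheme with gap $\delta$ and distribution $\mu$, and let $W=\max_I\|I\|_1\ge1$. Fix positive integers $g$ and $a$ with $a(w+1)<\ell w$. These remain constant while an integer $r$ tends to infinity.

**Expert** Let $\Sigma$ be an alphabet of $r^{2W+2a+3}$ symbols. A *common* outcome is a symbol. A *rare* outcome is a $w$-tuple of symbols, regarded as distinct from every common outcome. The secret is a list $\theta=(\theta_j)$ of symbols indexed by $j\in[r]^\ell$.

There is one type, and each of the expert's actions produces a single outcome with certainty. With probability $1-r^{-W}$ the expert picks a uniform common outcome. Otherwise it picks the rare outcome $(\theta_{j_1},\dots,\theta_{j_w})$, with independent uniform indices. Call this expert $p_\theta$.

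**Transcripts** Let $Z$ be $nw$ plus $r$ times the number of light vertices. A *transcript* gives each vertex $v$ an input $z_v\subseteq\Sigma$ of size at most $Z$ and an output $y_v$. Outputs are common outcomes at light vertices and rare outcomes at heavy ones. For each edge $u\to v$, the symbol $y_u$ must belong to $z_v$. If the edge has tag $q$, this requirement refers to the $q$th symbol of $y_u$.

A *block* is a sequence of $r$ transcripts. A *name* $\beta$ is a sequence of at most $g$ blocks.

**States** The episode starts at $\mathrm{choose}(\emptyset)$ and has $g$ stages of three steps each.

- At $\mathrm{choose}(\beta)$ with $|\beta|<g$, there is one initial action for each block. It draws $i$ uniformly from $[r]$ and independently draws $v\sim\mu$. It then moves to $\mathrm{ask}(\beta,\pi,v,z)$, where $\pi$ lists the first $i-1$ transcripts of the block and $z$ is the input of $v$ in the $i$th.
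- At $\mathrm{ask}(\beta,\pi,v,z)$, an outcome $y$ of the kind appropriate to $v$ leads to $\mathrm{told}(\beta,\pi,v,z,y)$.
- At $\mathrm{told}(\beta,\pi,v,z,y)$, there is one initial action for each block $b$ that begins with $\pi$ and whose next transcript has input $z$ and output $y$ at $v$. It leads to $\mathrm{choose}(\beta b)$.

At $\mathrm{choose}(\beta)$ with $|\beta|=g$, any rare outcome gives reward 1 and leads to an absorbing sink. There are no other rewards. Initial actions use their own outcomes, which the expert never produces. All unspecified transitions lead to the sink, and every state has an initial action leading there.

Any horizon $\tau\ge3g+1$ may be used. Each state is described by $O(r^2)$ symbols, so $\ln S=O(r^2\ln r)$.

Given a name $\beta$, a block and an index $i$, call vertex $v$ *honest* in the $i$th transcript if some request at the corresponding state $\mathrm{ask}(\beta,\pi,v,z_v)$ was answered with $y_v$.

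**Lemma 4. *(Planner)*** *Let $B=r^{W+2}$. For every $\theta$, $\mathrm{OPT}_B(p_\theta)\ge1-O(1/r)$.*

**Proof.** Given $\beta$ and $\pi$, we build a next transcript in which every vertex is honest.

A *view* of a light vertex $I$ assigns a string in $[r]^{I_{e,q}}$ to each coordinate $(e,q)$. There are at most $r^W$ views of $I$. Views of two vertices are *compatible* if, in every coordinate, one string is a prefix of the other. For an edge $I\to I'$, each view of $I'$ is compatible with at most $r$ views of $I$.

Process the light vertices in a topological order of the edges between them. For each view, form an input consisting of:

- the outputs of all compatible views of the vertex's light in-neighbors;
- the symbols $\theta_j$ for all strings $j$ of length $\ell$ in the view.

This input has size at most $Z$. Make requests at the corresponding ask state until a common outcome appears, and call it the view's output.

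Next process the heavy vertices $e=1,\dots,n$. On reaching $e$, we will have fixed strings $j_{e',q}\in[r]^\ell$ for all $e'<e$. Their prefixes determine one view of each in-neighbor of $e$. Let $z_e$ consist of the outputs of these views. Make requests at the corresponding ask state until a rare outcome $y_e$ appears, and choose strings $j_{e,q}$ with $y_e=(\theta_{j_{e,q}})_q$.

At the end, the strings $j_{e,q}$ determine one view of every light vertex, and these views are mutually compatible. Their inputs and outputs, together with those of the heavy vertices, satisfy all three kinds of edges. They form a transcript with every vertex honest, at expected cost $O(r^W)$.

Build $r$ transcripts in succession to obtain a block, and $g$ blocks in succession to obtain a name. Finally, obtain a rare action at that name's choose state. The policy that always selects these blocks and their recorded outputs has value 1. The expected number of requests is $O(r^{W+1})$, so Markov's inequality proves the lemma. ∎

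**Lemma 5. *(Selector)*** *For uniformly random $\theta$, every selector that makes at most $r^{W+a}$ requests has expected value at most $\Pr(\mathrm{Bin}(g,\delta)\le a)+o(1)$. The $o(1)$ term does not depend on the selector.*

**Proof.** Draw each $\theta_j$ when its index is first used. Call the symbol of a common answer, or a symbol $\theta_j$ just drawn, *new* at that request. A new symbol is uniform and independent of all states requested up to and including that time. With probability $1-o(1)$, the following three events hold.

1. At most $2r^a$ answers are rare. This follows from Chebyshev's inequality.
2. Every rare answer contains a new symbol. Among the first $2r^a$ rare answers, this fails with probability at most $2r^a(2wr^{a-\ell})^w=o(1)$, because $a(w+1)<\ell w$.
3. No new symbol occurs in a state requested at that time or earlier. This fails with probability $O(r^{2(W+a)}r^2/|\Sigma|)=o(1)$.

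Fix a run of the selector in which all three hold.

*The honest vertices form an acyclic set.* Consider any name, block and transcript within it. For each honest $v$, let $t(v)$ be the time of a request that makes it honest. For each honest heavy vertex, keep a tag whose symbol was new at that time. Choose the other tags arbitrarily.

Take a remaining edge $u\to v$ between honest vertices. A symbol that was new at time $t(u)$ belongs to $z_v$, and so occurs in the state requested at time $t(v)$. Event 3 gives $t(u)<t(v)$. The honest set is therefore acyclic and has $\mu$-measure at most $1-\delta$.

*The other vertices scatter the episode.* Fix a deterministic optimal policy for the final action sets. Call a stage a *miss* if the drawn vertex is not honest in the drawn transcript. Each stage that is reached is a miss with conditional probability at least $\delta$. The probability of completing all $g$ stages with at most $a$ misses is thus at most $\Pr(\mathrm{Bin}(g,\delta)\le a)$.

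After a miss at index $i$, no available action at the ask state produces the transcript's output. So either the episode enters the sink, or the block appended to the name first differs from the chosen block at transcript $i$. The appended block then determines $i$. Hence, for any fixed block $b$, the conditional probability of missing and appending $b$ is at most $1/r$.

It follows that a fixed final name is reached with misses at $a+1$ specified stages with probability at most $r^{-(a+1)}$. By event 1, at most $2r^a$ final names offer a reward. The probability of earning a reward after more than $a$ misses is therefore at most $2r^a\cdot2^g\cdot r^{-(a+1)}=o(1)$. ∎

### The price of ignorance

**Theorem 3. *(The exponent is linear in the horizon)*** *For every $\tau\ge450$ there are one-type environments and budgets $B\to\infty$ with the following property. For every selector that makes at most $B(\ln SB)^{\tau/50}$ requests, there is an expert $p$ with $\mathrm{OPT}_B(p)\ge1-o(1)$ on which the selector's expected value is at most $e^{-\tau/50}$.*

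**Proof.** Let $a=\lfloor(\tau-1)/15\rfloor$, so that $a\ge3\tau/50+2$. Use the scheme of Lemma 3 with $\ell=2a+1$, and take $g=5a$ and $B=r^{W+2}$. Then $3g+1\le\tau$. For large $r$ we have $\ln SB\le r^3$, and hence

$$B(\ln SB)^{\tau/50}\le r^{W+a}.$$

Hoeffding's inequality gives $\Pr(\mathrm{Bin}(5a,2/5)\le a)\le e^{-2a/5}<e^{-\tau/50}$. Now apply Lemmas 4 and 5. ∎

Fix any $\epsilon\in(0,1)$ and any $\tau\ge450$ with $e^{-\tau/50}<1-\epsilon$. Consider the exponents $\alpha$ for which $O(B(\ln SB)^\alpha)$ requests suffice to $\epsilon$-match budget $B$ in all one-type environments of horizon $\tau$. By Theorems 1 and 3, their infimum lies between $\tau/50$ and $3\tau$. In particular, no selector has overhead polynomial in $\tau$ and $\ln SB$.

**Theorem 4. *(Quadratic effort is necessary)*** *For every $\eta\in(0,1)$ there is a horizon, and there are one-type environments with $B\to\infty$ and $\ln S\le B^\eta$, with the following property. For every selector that makes at most $B^{2-\eta}$ requests, there is an expert $p$ with $\mathrm{OPT}_B(p)\ge1-\eta$ on which the selector's expected value is at most $\eta$.*

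**Proof.** Choose $\ell\ge2$ with $5/(\ell+2)\le\eta$. Use the chain scheme with $w=\ell$, so that $W=\ell$. Take $a=\ell-1$, which satisfies $a(w+1)=\ell^2-1<\ell w$. Choose $g$ so large that $\Pr(\mathrm{Bin}(g,1/(\ell^2+2))\le a)\le\eta/2$, and let $\tau=3g+1$. With $B=r^{\ell+2}$ and $r$ large,

$$r^{W+a}=B^{2-5/(\ell+2)}\ge B^{2-\eta},\qquad\ln S\le r^3\le B^\eta.$$

Now apply Lemmas 4 and 5. ∎

## 6 Conclusion

We have determined the form of the worst-case cost of selecting states without knowing the expert, when actions are drawn independently, their outcome distributions are observed, and experience transfers within known types. For one type and fixed accuracy, the overhead at each large fixed horizon is polylogarithmic, with an exponent proportional to the horizon. Over all horizons, the required effort is essentially quadratic in the planner's budget.

These are asymptotic results about human effort. CTS searches over exponentially many targets, and Theorem 2 gives no efficient procedure. The hard environments are also very large, especially those of Theorem 3, whose constants come from Ramsey's theorem. Several questions remain. What is the exact coefficient of $\tau$ in the exponent? Which outcome structures permit a selector that is both efficient and close to the planner? And how does the price change when the expert improves with practice?
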